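# Minimax-Optimal Expected Rank in Training-Free Neural Architecture Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Training-free neural architecture search (NAS) uses cheap metrics to decide which architectures are worth training. Suppose that $T$ out of $N$ architectures can be evaluated, and that the best linear combination of $M$ metrics has Precision@$T$ equal to $\rho$. An oracle that evaluates the top $T$ architectures of this combination attains expected rank $(T+1)/(\rho T+1)$. The guarantee of RoBoT (He et al., 2024) approaches this value under two structural conditions, losing a term of order $T^{-1/3}$ in precision and its whole exploration budget. We give an algorithm that *(a)* needs neither condition, *(b)* uses only comparisons between evaluated architectures, and *(c)* to leading order loses at most a constant times
$$\frac1T\sqrt{\frac{\rho NM\log(eN/M)}{\log(e+\rho N/T)}}$$
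in precision. For fixed $M$ and $N/T$, this is $O(\sqrt{\log T/T})$. We also prove a matching lower bound for all search algorithms. Over an explicit range of parameters, the two bounds determine the minimax excess rank up to a universal constant, including both logarithms.

## 1 Introduction

Training-free metrics score an architecture at a tiny fraction of the cost of training it (Mellor et al., 2021; Abdelfattah et al., 2021). Since their quality depends on the task, it is natural to learn a combination of them during the search. He et al. (2024) did so with RoBoT, which tunes a linear combination by Bayesian optimization and then searches greedily. Their main theorem bounds the expected rank of the returned architecture in terms of the best Precision@$T$ of any combination.

That theorem leaves two issues. First, it needs conditions on both the metrics and the objective, and it gives no credit for evaluations made during exploration, whose number it does not control. Second, it does not show how the loss depends on the search space, or how much of the loss is unavoidable. Section 3 makes these issues precise.

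To resolve them, we propose an algorithm called SWEEP (Section 4). After two pilot stages, it visits the candidates once, in random order. It evaluates each with a probability set by an exponentially weighted vote among all combinations, so every evaluation in this pass serves both learning and search.

We bound the expected rank of SWEEP without the two conditions (Section 5.1). We then show that its excess rank is optimal up to a constant, even on instances where the conditions hold (Section 5.2).

## 2 Related Work

**Training-free and hybrid NAS.** Krishnakumar et al. (2022) benchmarked training-free metrics and their combinations. Recent search methods built on several metrics include ZAPS (Touayouch et al., 2026) and FENAS (Mao et al., 2026). The closest result to ours is Theorem 2 of He et al. (2024), which rests on the partial monitoring analysis of Kirschner et al. (2020). We take our problem, benchmark and model of random ranks from that paper. We know of no later improvement of its bound.

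**Budgeted learning with one-sided feedback.** Seeing a label only after accepting an item is known as apple tasting (Helmbold et al., 2000). Raman et al. (2024) obtain square-root regret for it with a variant of EXP4 (Auer et al., 2002), and Devale et al. (2026) treat a learner that chooses the order of the items. These works count mistakes and impose no budget.

Contextual bandits with knapsacks do impose one (Badanidiyuru et al., 2014; Agrawal et al., 2016). For $n$ i.i.d. items, observed rewards and a policy class $\Pi$, those results give a shortfall of order $\sqrt{n\log(n|\Pi|)}$ in the number of good items found.

Our last stage is also a form of EXP4. Its leading term is smaller by the factor $\sqrt{\rho/\log(e+\rho n/T)}$. It must also cope with a finite pool, with top-$T$ membership being unobserved, and with an objective that is sensitive to rare failures.

**Lower bounds.** Hiding a better option beside a safe default is a familiar device; see Erez et al. (2024). Our hidden sets are planes in an integer grid, in the style of the incidence constructions of Elekes (2002). We analyze them through averaged likelihood ratios, as in combinatorial testing (Addario-Berry et al., 2010).

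## 3 Observations and Motivations

Identify the search space with $[N]=\{1,\dots,N\}$, and let $M,T\le N$. Architecture $i$ has a known vector of metrics $x_i\in\mathbb R^M$ and an unknown performance $f(i)$. Performances are distinct, and $R_f(i)$ is the rank of $i$, with rank 1 the best. An algorithm evaluates $f$ at most $T$ times and returns the best architecture $\widehat{\mathcal A}$ that it evaluated.

The *shortlist* $S(w)$ consists of the $T$ architectures with the largest $\langle w,x_i\rangle$, with ties broken by index. Put
$$G_k=\{i:R_f(i)\le k\},\qquad \rho^*=\max_{w\in\mathbb R^M}\frac{|S(w)\cap G_T|}{T}.$$

**Uniform ranks.** An *instance* fixes the metrics, the set $G_T$ and all ranks outside $G_T$. The ranks $1,\dots,T$ are assigned to $G_T$ uniformly at random. This is the uniformity used in the proof of Theorem 1 of He et al. (2024), on which their Theorem 2 depends. Under it, evaluating a best shortlist gives expected rank $(T+1)/(\rho^*T+1)$ when $\rho^*>0$.

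If RoBoT spends $T_0$ evaluations on exploration, their Theorem 2 states that, with high probability and provided $\rho^*>q_TT^{-1/3}$,
$$\mathbb E[R_f(\widehat{\mathcal A})]\le\frac{T+1}{(\rho^*-q_TT^{-1/3})(T-T_0)+1}.\tag{1}$$
Here $q_T$ is described as logarithmic in $T$. Two further conditions are assumed:

- *Expressiveness:* every architecture lying in some but not all shortlists is ranked first by some $w$.
- *Predictable ranking:* membership in $G_T$ can be read from $f(i)$, up to sub-Gaussian noise.

The first is restrictive, since an architecture whose metric vector is interior to the convex hull cannot maximize a nonzero linear score. The second presumes knowledge of the task. Moreover, (1) degrades to $T+1$ when $T_0=T$. This leads to **RQ1:** *Can the oracle be approached with neither condition and with no loss of the form $T_0/T$?*

Our second observation is that the size of the search space must enter any such guarantee.

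**Proposition 1.** *Let $M\ge2$ and $\rho\le1$, with $\rho T$ a positive integer and $N\ge8\rho T^2$. For every algorithm there is an instance with $\rho^*\ge\rho$, satisfying both conditions, on which $R_f(\widehat{\mathcal A})>N/(8T)$ with probability at least $1/2$.*

The proof is in Appendix A.1; Badanidiyuru et al. (2014) note a similar small-budget obstruction. The right side of (1) never exceeds $T+1$, so $q_T$ must depend on the search space. This leads to **RQ2:** *What is the smallest possible loss as a function of $N$, $M$, $T$ and $\rho^*$?*

## 4 Our Methodology

Let $U$ be the union of all shortlists, and let $n=|U|\in[T,N]$. With natural logarithms, define
$$H=M\log\frac{eN}{M},\qquad u(\rho)=\log\Big(e+\frac{\rho n}{T}\Big),$$
$$\varepsilon(\rho)=\frac1T\sqrt{\frac{\rho nH}{u(\rho)}}+\frac{nH+\rho N\log(eN)}{T^2},\qquad \delta(\rho)=\frac{\varepsilon(\rho)}{\rho}.\tag{2}$$

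Partition $U$ into $\lceil n/T\rceil$ blocks of size at most $T$. Let $\mathcal S$ consist of these blocks and all distinct shortlists. The blocks ensure that some member of $\mathcal S$ is competitive with random search in $U$.

### 4.1 Replacing the Threshold by a Reference Architecture

We do not try to locate the boundary of $G_T$. Instead we find a *reference* architecture whose unknown rank $k$ lies in $[T/8,T]$. Set $y_i=\mathbf 1\{i\in G_k\}$, and call $i$ *positive* if $y_i=1$. One comparison with the reference reveals $y_i$.

Under uniform ranks, $G_k$ is a random subset of $G_T$. Finding a given fraction of $G_k$ therefore yields almost the same expected rank as finding that fraction of $G_T$.

### 4.2 Estimating the Scale of the Best Precision

Write $y(S)=\sum_{i\in S}y_i$ and $r=\max_{S\in\mathcal S}y(S)/T$. The right amount of exploration depends on $r$, but an estimate within a constant factor suffices. We obtain it by sampling until some member of $\mathcal S$ contains of order $H$ positive draws.

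### 4.3 Exploring and Exploiting in One Pass

Every set in $\mathcal S$ has at most $T$ elements. Following a changing mixture of these sets along a random order therefore costs little more than $T$ evaluations. Also, the weights change only at positive architectures, of which there are at most $T$. This lets the learning rate exceed the exploration rate by a logarithmic factor, which produces the denominator $u$ in (2).

**Algorithm 1 (SWEEP).** Each stage uses fresh randomness, and repeated evaluations are charged again. Stop when the budget is spent or Stage 3 ends, and return the best architecture evaluated.

1. **Reference.** Let $j=\lceil12\log(eN)\rceil$. Evaluate $m_1=\lceil2jN/T\rceil$ independent uniform draws from $[N]$. The reference is the $j$-th best draw, counted with multiplicity.

2. **Scale.** Let $\ell=\lceil36H\rceil$. Evaluate independent uniform draws from $U$ until some $S\in\mathcal S$ contains $\ell$ positive draws, counted with multiplicity. If this takes $m_2$ draws, set
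$$\hat r=\frac{\ell n}{m_2T},\quad \hat u=u(\hat r),\quad \gamma=\min\Big\{1,\sqrt{\frac{H}{\hat rn\hat u}}+\frac{128H}{\hat rT}\Big\},\quad \eta=\frac{\gamma\hat u}{2}.$$

3. **Pass.** Give every $S\in\mathcal S$ weight 1, and order $U$ uniformly at random as $i_1,\dots,i_n$. At step $t$, let $q_t$ be the fraction of the total weight on sets containing $i_t$. Evaluate $i_t$ with probability $p_t=\max\{q_t,\gamma\}$. If it is evaluated and positive, multiply the weight of each set containing it by $e^{\eta/p_t}$.

The expected rank behaves like the reciprocal of the number of positives found. The next result, proved in Appendix A.2, controls this reciprocal for every fixed $f$.

**Proposition 2.** *There are universal constants $c,C>0$ with the following property. Fix $f$ and a reference of rank $k\le T$, and suppose that $r>0$ and $\delta(r)\le c$. Let $K$ be the number of positives evaluated in Stage 3. There is an event $E\subseteq\{K\ge1\}$, determined by $y$ and the randomness of Stages 2 and 3, such that*
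$$\mathbb P(E^c)\le \frac{C}{N^{2}},\qquad \mathbb E\Big[\frac{\mathbf 1_E}{K}\Big]\le\frac{1+C\delta(r)}{rT}.$$

## 5 Discussion and Theoretical Analyses

### 5.1 Expected Performance of SWEEP

Our first theorem answers RQ1.

**Theorem 1.** *There is a universal constant $C$ such that, on every instance with $\rho^*>C\varepsilon(\rho^*)$, SWEEP satisfies*
$$\mathbb E[R_f(\widehat{\mathcal A})]\le\frac{T+1}{\big(\rho^*-C\varepsilon(\rho^*)\big)T+1}.$$

The proof is in Appendix A.3. The algorithm does not know $\rho^*$, and the expectation includes all failure events.

### 5.2 Optimality of SWEEP

Let
$$\varepsilon_0(\rho)=\frac1T\sqrt{\frac{\rho NM\log(eN/M)}{\log(e+\rho N/T)}}$$
be the leading term of (2) at $n=N$.

**Theorem 2.** *There are universal constants $c,C>0$ with the following property. Suppose that $M\ge18$, $\;2T/N\le\rho\le1/2$, $\;\rho T$ is an integer, and $\rho T^2\ge CNH$. For every algorithm there is an instance with $\rho^*\ge\rho$ on which*
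$$\mathbb E[R_f(\widehat{\mathcal A})]\ge\frac{T+1}{\rho T+1}+c\,\frac{\varepsilon_0(\rho)}{\rho^2}.$$
*In this instance $f=-R_f$, and every architecture uniquely maximizes some linear combination. In particular, both conditions of He et al. (2024) hold.*

The proof is in Appendix A.4. Some restriction of the form $\rho\gtrsim T/N$ is needed, because random search already has expected rank $(N+1)/(T+1)$. Combining the two theorems answers RQ2 (see Appendix A.5).

**Corollary 1.** *Assume the hypotheses of Theorem 2 and $\rho T^2\ge CNH\log(e+\rho N/T)$, with $C$ a large enough universal constant. Then*
$$\inf_{\text{algorithms}}\ \sup_{\text{instances with }\rho^*\ge\rho}\mathbb E[R_f(\widehat{\mathcal A})]=\frac{T+1}{\rho T+1}+\Theta\Big(\frac{\varepsilon_0(\rho)}{\rho^2}\Big),$$
*with universal implied constants. SWEEP attains this rate.*

### 5.3 Discussion and Analysis on SWEEP

**Influence of $T$ and $T_0$.** If the denominator of (1) is written as $(\rho^*-\text{loss})T+1$, the loss is at least $\max\{q_TT^{-1/3},\rho^*T_0/T\}$. For fixed $M$ and bounded $N/T$, Theorem 1 replaces both terms by $O(\sqrt{\log T/T})$.

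**Influence of $N$.** Fix $M\ge18$ and $\rho\le1/2$, and let $N\asymp T^{1+a}$ with $0<a<1$. The two logarithms cancel, and the optimal loss is $\Theta(T^{-(1-a)/2})$. For $a<1/3$, this is polynomially smaller than $T^{-1/3}$. For $a>1/3$, no algorithm can guarantee a loss of $T^{-1/3}$ times a power of $\log T$.

**Influence of the metrics and of prior knowledge.** The proof of Theorem 1 uses linearity only to count shortlists. It thus applies to any ensemble method with at most $e^{3H}$ shortlists, for any $H\ge\log(eN)$. If the $T$-th best value of $f$ is known, Stage 1 can be skipped and the term $\rho N\log(eN)$ in (2) disappears. In the range of Corollary 1, this knowledge does not change the rate.

## 6 Conclusion

SWEEP competes with the best linear combination of training-free metrics without expressiveness or predictable ranking. In the range of Corollary 1, its excess rank is minimax optimal up to a constant.

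The results concern the number of evaluations. SWEEP maintains $e^{O(H)}$ weights, which is polynomial in $N$ only for fixed $M$, and our constants are too large to give numerical guarantees at common benchmark budgets. An efficient implementation and the sharp rate for $M<18$ remain open.

## Reproducibility Statement

This paper is theoretical and reports no experiments. The model is specified in Section 3, and all proofs appear in Appendix A.

## References

- M. Abdelfattah, A. Mehrotra, Ł. Dudziak, N. Lane. Zero-cost proxies for lightweight NAS. *ICLR*, 2021.
- L. Addario-Berry, N. Broutin, L. Devroye, G. Lugosi. On combinatorial testing problems. *Ann. Statist.*, 2010.
- S. Agrawal, N. Devanur, L. Li. An efficient algorithm for contextual bandits with knapsacks, and an extension to concave objectives. *COLT*, 2016.
- P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.
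- A. Badanidiyuru, J. Langford, A. Slivkins. Resourceful contextual bandits. *COLT*, 2014.
- J. Darroch. On the distribution of the number of successes in independent trials. *Ann. Math. Statist.*, 1964.
- T. Devale, R. Phillips, A. Ramaswami. Self-directed apple tasting. arXiv:2611.06677, 2026.
- G. Elekes. Sums versus products in number theory, algebra and Erdős geometry. In *Paul Erdős and His Mathematics II*, 2002.
- L. Erez, A. Cohen, T. Koren, Y. Mansour, S. Moran. The real price of bandit information in multiclass classification. *COLT*, 2024.
- D. Freedman. On tail probabilities for martingales. *Ann. Probab.*, 1975.
- Z. He, Y. Shu, Z. Dai, B. K. H. Low. Robustifying and boosting training-free neural architecture search. *ICLR*, 2024. arXiv:2403.07591.
- D. Helmbold, N. Littlestone, P. Long. Apple tasting. *Inform. and Comput.*, 2000.
- W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.
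- J. Kirschner, T. Lattimore, A. Krause. Information directed sampling for linear partial monitoring. *COLT*, 2020.
- A. Krishnakumar, C. White, A. Zela, R. Tu, M. Safari, F. Hutter. NAS-Bench-Suite-Zero: Accelerating research on zero cost proxies. arXiv:2210.03230, 2022.
- Y. Mao, Y. Feng, Y. Shen, L. Gao, Z. He. FENAS: A few-shot meta-ensembling framework for efficient neural architecture search with synergized zero-cost proxies. arXiv:2610.15307, 2026.
- J. Mellor, J. Turner, A. Storkey, E. Crowley. Neural architecture search without training. *ICML*, 2021.
- V. Raman, U. Subedi, A. Raman, A. Tewari. Apple tasting: Combinatorial dimensions and minimax rates. *COLT*, 2024.
- N. Sauer. On the density of families of sets. *J. Combin. Theory A*, 1972.
- H. Touayouch, R. Najem, M. Benjelloun. ZAPS: Zero-cost active proxy search for neural architecture search. arXiv:2609.14184, 2026.

## Appendix A: Proofs

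The symbols $O(\cdot)$, $\lesssim$ and $\gtrsim$ hide universal constants. We use the following standard facts.

- **Chernoff bounds** (Hoeffding, 1963). Let $X$ be binomial or hypergeometric, and let $0<a\le1$. If $\mathbb EX\le m$, then $\mathbb P(X\ge(1+a)m)\le e^{-a^2m/3}$. If $\mathbb EX\ge m$, then $\mathbb P(X\le(1-a)m)\le e^{-a^2m/2}$. Also $\operatorname{Var}X\le\mathbb EX$.
- **Freedman's inequality** (Freedman, 1975). A martingale started at 0, with increments bounded by 1, reaches $a$ with predictable variance at most $v$ with probability at most $\exp(-a^2/(2v+2a/3))$.
- **Point probabilities.** If a sum of independent Bernoulli variables has an integer mean, that mean is a mode (Darroch, 1964). Every atom of a binomial law with variance $v>0$ is $O(v^{-1/2})$.
- **Minima.** The minimum of a uniform $j$-subset of $[k]$ has mean $(k+1)/(j+1)$.

We also use, for every real $D$,
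$$\frac{\mathbf 1\{D\le3/4\}}{1-D}\le1+D+4D^2,\tag{3}$$
where the left side is zero for $D>3/4$. This follows from $1/(1-D)=1+D+D^2/(1-D)$ and the positivity of the right side.

### A.1 Proof of Proposition 1

Take $x_i=(i,i^2,0,\dots,0)$ and $f=-R_f$. Up to an additive constant, the scores $-(i-z)^2$ are linear in $x_i$. Hence every architecture is a unique maximizer, and every interval of length $T$ is a shortlist.

Choose one of $\lfloor N/T\rfloor$ disjoint such intervals uniformly, and then a uniform subset $A$ of it of size $\rho T$. Then $\mathbb P(i\in A)\le2\rho T/N$ for each $i$. Give $A$ uniformly random distinct ranks in $[T]$, and distribute the remaining ranks uniformly. This is a mixture of instances with $\rho^*\ge\rho$.

Equivalently, list the remaining ranks in random order, independently of $A$, and use this list to answer new queries outside $A$. Consider the auxiliary run in which *all* new queries are answered from the list. It is independent of $A$, so it touches $A$ with probability at most $2\rho T^2/N\le1/4$. It sees a rank at most $N/(8T)$ with probability at most $(N/8)/(N-\rho T)\le1/4$.

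If neither happens, the true run coincides with the auxiliary run and returns a rank above $N/(8T)$. Averaging over the mixture gives the required instance. ∎

### A.2 Proof of Proposition 2

Write $\delta=\delta(r)$. Since $r\le1$, $n\ge T$ and $u(r)\le2n/T$, definition (2) gives
$$rT\ge H/\delta,\qquad \sqrt{HT}\le2\delta T,\qquad m_1\lesssim\delta T.\tag{4}$$
Also $H\ge\log(eN)$, so $e^{-2H}\le N^{-2}$.

**Step 1: counting sets.** For small $\zeta>0$, the set $S(w)$ consists of the $T$ strictly largest values of $\langle w,x_i\rangle-\zeta i$. It is therefore cut out of the points $(x_i,i)$ by a halfspace of $\mathbb R^{M+1}$. These halfspaces have VC dimension $M+2$. By Sauer's lemma, the number of shortlists is at most
$$\sum_{j\le M+2}\binom Nj\le(N+1)^2(eN/M)^M\le e^{3H}.$$
Hence $|\mathcal S|\le e^{4H}$. Put $g=y(U)$. Because $\mathcal S$ contains the blocks,
$$rT\le g\le\min\{T,2rn\}.\tag{5}$$

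**Step 2: the scale estimate.** A draw in Stage 2 is a positive element of a given $S$ with probability at most $p=rT/n$, with equality for a best $S$. The Chernoff bounds give
$$\mathbb P\big(m_2\le\ell/(2p)\big)\le|\mathcal S|e^{-\ell/6},\qquad \mathbb P\big(m_2>\lceil2\ell/p\rceil\big)\le e^{-\ell/4}.$$
Outside an event of probability $2e^{-2H}$, we thus have $r/3\le\hat r\le2r$ and $m_2\le3\ell/p\lesssim\delta T$. For small $c$, both pilot stages then fit in the budget.

Condition on such an outcome. Now $\hat u$ is within a constant factor of $u(r)$, and $\hat u\le2H$. The second entry in the definition of $\gamma$ is $O(\delta T/n)$, hence below 1, so it equals $\gamma$. It follows that
$$\gamma n\lesssim\delta T,\qquad \gamma rT\ge64H,\qquad \frac1\gamma\le\frac H\eta\le2\sqrt{\frac{\hat rnH}{\hat u}}\lesssim\delta rT.\tag{6}$$
By (5), we also have
$$\gamma e^{\hat u}g=\gamma\Big(e+\frac{\hat rn}{T}\Big)g\lesssim\gamma rn\lesssim\delta rT.\tag{7}$$

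**Step 3: the budget lasts for most of the pass.** Let Stage 3 run without a budget, and let $B_t$ indicate that $i_t$ is evaluated. Put $\beta=C_1\delta$ and $n'=\lfloor(1-\beta)n\rfloor$. Here $C_1\ge21$ is a large universal constant, and $c$ is small enough that $\beta\le1/16$.

For $t\le n'$, the set $U_t=\{i_t,\dots,i_n\}$ is a uniform subset of $U$ of size $v=n-t+1\ge\beta n$. Apply the Chernoff bound with $a=\sqrt{21Hn/(vT)}$, which is at most 1 by (4), and take a union bound. With probability at least $1-e^{-2H}$, all $t\le n'$ and $S\in\mathcal S$ satisfy
$$\frac{|S\cap U_t|}{v}\le\frac Tn+\sqrt{\frac{21HT}{vn}}.$$

Given the past, $i_t$ is uniform on $U_t$. The conditional mean of $B_t$ is therefore at most $\gamma+\max_S|S\cap U_t|/v$. On the event above, these means sum over $t\le n'$ to at most
$$\gamma n+(1-\beta)T+10\sqrt{HT}\le T.$$
By Freedman's inequality, outside a further event of probability $e^{-3H}$, the sum $\sum_{t\le n'}B_t$ exceeds the left side by at most $3\sqrt{HT}$. By (4) and (6), for large $C_1$ we get
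$$m_1+m_2+\sum_{t\le n'}B_t\le T.$$
In that case $K\ge K':=\sum_{t\le n'}y_{i_t}B_t$.

**Step 4: the potential.** Fix $S^\circ\in\mathcal S$ with $y(S^\circ)=rT$, and define
$$X=\sum_{t\le n'}\mathbf 1\{i_t\in S^\circ\}\frac{y_{i_t}B_t}{p_t},\qquad Y=\sum_{t\le n'}\frac{y_{i_t}B_t}{p_t}.$$
Let $W_t$ be the total weight after step $t$. We have $q_t\le p_t$ and $\eta/p_t\le\hat u/2$, and $e^z-1\le z+z^2e^z/2$ for $z\ge0$. Thus
$$\log\frac{W_t}{W_{t-1}}\le y_{i_t}B_t\,q_t(e^{\eta/p_t}-1)\le y_{i_t}B_t\Big(\eta+\frac{\eta^2e^{\hat u/2}}{2p_t}\Big).$$
On the other hand, $\log(W_{n'}/W_0)\ge\eta X-4H$. Since $\eta e^{\hat u/2}/2\le\gamma e^{\hat u}$, summing gives
$$K'\ge X-\frac{4H}\eta-\gamma e^{\hat u}Y.\tag{8}$$

**Step 5: moments and tails.** Let $X_0=y(S^\circ\cap\{i_1,\dots,i_{n'}\})$. It is hypergeometric, with mean between $(1-2\beta)rT$ and $rT$. Given the order, $X-X_0$ is a martingale sum with variance at most $rT/\gamma$. By (6),
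$$\mathbb EX=(1-O(\delta))rT,\qquad \operatorname{Var}X\le2rT/\gamma\lesssim\delta(rT)^2.\tag{9}$$

Each of the following events has probability at most $e^{-2H}$.

- *$X_0<3rT/4$.* This follows from the Chernoff bound and (4), for small $c$.
- *$X<X_0-rT/4$.* For $Z\ge0$ and $z>0$ we have $\mathbb Ee^{-zZ}\le\exp(-z\mathbb EZ+z^2\mathbb EZ^2/2)$. Given the order, apply this conditionally to each summand of $X$, with $z=\gamma/4$. The probability is at most $e^{-\gamma rT/32}$.
- *$Y>3g$.* The summands of $\gamma Y$ lie in $[0,1]$, so $\mathbb Ee^{\gamma Y}\le e^{(e-1)\gamma g}$. The probability is at most $e^{-\gamma g}$.

**Step 6: conclusion.** Let $E$ be the event that none of the exceptions in Steps 2, 3 and 5 occurs. Then $\mathbb P(E^c)\lesssim N^{-2}$. On $E$, inequalities (6)–(8) give $K\ge rT(1-D)$, where
$$D=1-\frac X{rT}+C_2\delta$$
and $C_2$ is universal. On $E$ we also have $X\ge rT/2$, so $D\le3/4$ for small $c$.

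By (9), $\mathbb ED\lesssim\delta$ and $\mathbb ED^2\lesssim\delta$, conditionally on any good outcome of Stage 2. Inequality (3) completes the proof. ∎

### A.3 Proof of Theorem 1

The function $\delta(\cdot)$ is non-increasing. It satisfies $\delta(\rho/2)\le2\delta(\rho)$, because $u(\rho/2)\ge u(\rho)/2$. Write $\rho=\rho^*$ and $\delta=\delta(\rho)<1/C$. As in (4), $\rho T\ge H/\delta$.

Whatever the ranking, the ranks drawn in Stage 1 are independent and uniform on $[N]$. So the reference rank $k$ is independent of the ranking. The expected number of draws in $G_T$ is at least $2j$, and the expected number with rank below $T/8$ is at most $j/2$. Hence
$$\mathbb P(k\notin[T/8,T])\le e^{-j/4}+e^{-j/6}\le2N^{-2}.$$

Fix $k\in[T/8,T]$, and let $S^*$ be a shortlist attaining $\rho^*$. The set $G_k$ is a uniform $k$-subset of $G_T$, so $V=|S^*\cap G_k|$ is hypergeometric with mean $\rho k$. In particular,
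$$\mathbb P(V<\rho k/2)\le e^{-\rho T/64}\le N^{-2}.$$

Now fix $G_k$ with $V\ge\rho k/2$. Then $r\ge V/T\ge\rho/16$, so $\delta(r)\le16\delta$ and Proposition 2 applies. Stages 2 and 3 depend on $f$ only through $G_k$. Given their outcome, the order inside $G_k$ is therefore still uniform. Since $K\le k$,
$$\mathbb E\big[R_f(\widehat{\mathcal A})\mathbf 1_E\mid k,G_k\big]\le\mathbb E\Big[\mathbf 1_E\frac{k+1}{K+1}\Bigm|k,G_k\Big]\le\mathbb E\Big[\mathbf 1_E\frac kK\Bigm|k,G_k\Big]\le(1+O(\delta))\frac kV.$$
Applying (3) with $D=1-V/(\rho k)$ gives
$$\mathbb E\Big[\mathbf 1\{V\ge\rho k/2\}\frac kV\Bigm|k\Big]\le\frac1\rho\Big(1+\frac4{\rho k}\Big)\le\frac{1+32\delta}{\rho}.$$

The excluded events have total probability $O(N^{-2})$, and every rank is at most $N$. They contribute $O(1/N)=O(\delta)$. Thus, for a universal $C_3$,
$$\mathbb E[R_f(\widehat{\mathcal A})]\le\frac{1+C_3\delta(\rho^*)}{\rho^*}.\tag{10}$$
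Finally $\rho\delta T\ge1$, so for $C\ge C_3+1$,
$$\frac{1+C_3\delta}{\rho}\le\frac{T+1}{\rho(1-C_3\delta)T}\le\frac{T+1}{\rho(1-C\delta)T+1}.\qquad∎$$

### A.4 Proof of Theorem 2

We may assume that the algorithm makes exactly $T$ distinct queries. The first lemma converts a shortage of top-$T$ architectures into excess rank. It allows the algorithm to react to the ranks it sees.

**Lemma 1.** *Consider any mixture of instances. Let $k=\rho T\le T/2$ be a positive integer, and let $K$ be the number of queries in $G_T$. If $x>0$ and $Y=(K-k+x)^+$ satisfies $\|Y\|_2\le x/1000$, then*
$$\mathbb E[R_f(\widehat{\mathcal A})]\ge\frac{T+1}{k+1}+\frac{x}{24\rho^2T}.$$

*Proof.* List the ranks of the elements of $G_T$ in the order in which they are queried, followed by the unqueried ones in index order. Given the instance and the algorithm's random seed, this list $\sigma_1,\dots,\sigma_T$ is a uniform permutation, and $K$ is a stopping time for it.

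Put $Z_j=\min\{T+1,\sigma_1,\dots,\sigma_j\}$. Then $R_f(\widehat{\mathcal A})\ge Z_K$. Given the first $j$ entries, the expected value of $Z_j-Z_{j+1}$ is
$$\frac{Z_j(Z_j-1)}{2(T-j)}.$$
Sum this over $K\le j<k$ and use $(k-K)^+\ge x-Y$ to get
$$\mathbb E(Z_K-Z_k)^+\ge\frac{\mathbb E[(x-Y)Z_k(Z_k-1)]}{2T}.$$

For the other sign, sum over $k\le j<\min\{K,\lceil3T/4\rceil\}$, where $T-j>T/4$. Any later decrease is at most $Z_k\mathbf 1\{K>3T/4\}\le4Z_k(K-k)^+/T$. Hence
$$\mathbb E(Z_k-Z_K)^+\le\frac{\mathbb E[(2Z_k(Z_k-1)+4Z_k)(K-k)^+]}{T}\le\frac{4\,\mathbb E[Z_k^2Y]}{T}.$$

We have $\mathbb P(Z_k>z)=\binom{T-z}k/\binom Tk\le(1-\rho)^z$. The equality, and comparison with a geometric variable, give respectively
$$\mathbb E[Z_k(Z_k-1)]=\frac{2(T+1)(T-k)}{(k+1)(k+2)}\ge\frac1{6\rho^2},\qquad \mathbb EZ_k^4\le\frac{24}{\rho^4}.$$
By Cauchy–Schwarz,
$$\mathbb EZ_K-\mathbb EZ_k\ge\frac{x/12-23\|Y\|_2}{\rho^2T}\ge\frac{x}{24\rho^2T}.$$
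Since $\mathbb EZ_k=(T+1)/(k+1)$, the lemma follows. ∎

**Parameters.** Let $\kappa\in(0,1)$ be a small universal constant. The constant $C$ of the theorem is taken large in terms of $\kappa$. Put
$$d=\Big\lfloor\frac{M-3}{15}\Big\rfloor,\quad b=\frac Nd,\quad u=\log\Big(e+\frac{\rho N}T\Big),\quad h=\max\Big\{1,\Big\lfloor\frac{\log b}{200u}\Big\rfloor\Big\},$$
$$a=\Big\lfloor\big(\kappa\sqrt{bh/\rho}\big)^{1/3}\Big\rfloor,\quad s=a^3,\quad J=\Big\lfloor\frac b{8a^4}\Big\rfloor,\quad L=aJ,\quad \Delta=\rho ds.$$

The hypotheses imply $N\ge4T$ and $b\ge N/M\ge C$. They also imply $\rho^3N^2\ge4\rho T^2\ge Nd$, so $\rho\ge b^{-1/3}$. For large $C$ we have
$$\frac{\log b}{400u}\le h\le\log b,\qquad \frac\kappa2\sqrt{\frac{bh}\rho}\le s\le\kappa\sqrt{\frac{bh}\rho},\qquad \frac H{66}\le d\log b\le H.$$
In particular $a^4\le b^{8/9}(\log b)^{2/3}$, $\;2\rho s\ge\kappa b^{1/3}$ and $ds\le\sqrt{NH/\rho}$. For large $C$, therefore,
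$$J\ge b^{1/10},\qquad L\ge\frac b{16s},\qquad \Big\lceil\frac h{2\rho}\Big\rceil\le\frac s2,\qquad ds\le\frac T4.\tag{11}$$

Next, $\Delta^2\ge\kappa^2\rho Ndh/4$. Since $u\le2N/T$, this is at least $\kappa^2\rho T\log b/3200$. Hence, for large $C$,
$$\Delta\gtrsim\kappa T\varepsilon_0(\rho),\qquad \sqrt{\rho T}\le\kappa^2\Delta.\tag{12}$$

**The metrics.** Split $[N]$ into $d$ grids, each a copy of $[a]^3\times[4L]$, a base $A$ of size $T-ds$, and a remainder $F$. This is possible because the grids occupy $4da^4J\le N/2$ points.

Each grid gets 15 metrics: the monomials of degree at most two in its four coordinates, extended by zero outside the grid. Three further metrics are $\mathbf 1\{i\in F\}$, $i$ and $i^2$, and any others are zero. The metrics $i$ and $i^2$ make every architecture a unique maximizer.

In each grid $j$, choose $(v,z_0)\in[J]^3\times[L]$ uniformly and independently. This defines a *hidden plane*
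$$P_j=\{(z,\langle v,z\rangle+z_0):z\in[a]^3\}$$
with $s$ points. For distinct points $i,i'$ of the grid,
$$\mathbb P(i\in P_j)\le\frac1L,\qquad \mathbb P(i,i'\in P_j)\le\frac1{LJ}.\tag{13}$$
Indeed, containing $i$ determines $z_0$ from $v$. Containing $i'$ as well is either impossible or a nontrivial linear equation in $v$.

Give the point $(z,z')$ of a grid the score $-(z'-\langle v,z\rangle-z_0)^2$, using that grid's parameters. Give $A$ the score 0 and $F$ the score $-1$. This score is a linear combination of the metrics. It vanishes on $S^\dagger=A\cup P_1\cup\dots\cup P_d$ and is negative elsewhere. Since $|S^\dagger|=T$, the set $S^\dagger$ is a shortlist.

**An independent model.** Set $\theta=2\rho$, and define $\mu$ and $\nu$ by
$$\mu(T-ds)+\theta ds=\rho T+\kappa\Delta,\qquad \nu(N-T)=T-\rho T-\kappa\Delta.$$
From $ds\le T/4$ and $2T/N\le\rho\le1/2$ we obtain
$$\frac{2\rho}3\le\mu\le\rho,\qquad \frac T{4N}\le\nu\le\frac TN\le\frac\rho2,\qquad \lambda:=\frac\theta\nu\le\frac{8\rho N}T\le e^{2u}.\tag{14}$$

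Under the law $\mathbb Q$, the planes are drawn as above. Given the planes, the labels $y_i$ are independent Bernoulli variables, with mean $\theta$ on the planes, $\mu$ on $A$, and $\nu$ elsewhere. These means sum to $T$.

A query with label 1 is answered with a uniformly random unused rank in $[T]$. A query with label 0 is answered with a uniformly random unused rank in $[N]\setminus[T]$. There are only $T$ queries, so this is always possible. We absorb this randomness into the algorithm's seed, so that its queries depend only on the seed and the observed labels.

Call a grid *solved* if at least $s/2$ of the first $s$ queries in it (or of all its queries, if there are fewer) lie on its hidden plane.

**Lemma 2.** *Under $\mathbb Q$, each grid is solved with probability at most $192\kappa^2$.*

*Proof.* Condition on the seed and on everything outside the grid. Truncate or extend the resulting deterministic strategy so that it makes exactly $s$ distinct queries $i_1,\dots,i_s$ in the grid. This cannot decrease the probability of solving it.

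Put $m=\lceil h/\theta\rceil$. A candidate plane $P$ is *active* at time $t$ if the first $t-1$ queries include fewer than $m$ points of $P$ and fewer than $h$ points of $P$ with label 1. Let $I$ count the queries that land on the hidden plane while it is active. We claim that
$$\mathbb EI\le3s/L.\tag{15}$$

Let $\mathbb Q_0$ be the law under which all labels in the grid are independent with mean $\nu$. Put $\xi_t=\lambda$ if $y_{i_t}=1$, and $\xi_t=(1-\theta)/(1-\nu)$ otherwise. Under $\mathbb Q_0$, given the past, $\xi_t$ has mean 1 and variance at most $\theta\lambda$.

Let $\Lambda_P(t)$ be the product of the $\xi_{t'}$ over those $t'\le t$ at which $P$ is active and $i_{t'}\in P$. We always have $\Lambda_P(t)\le\lambda^h$. If $P$ is active at $t$, then $\Lambda_P(t-1)\le\lambda^{h-1}$, and $\Lambda_P(t-1)$ is the likelihood ratio of the first $t-1$ answers under hidden plane $P$ relative to $\mathbb Q_0$. Writing $\operatorname{avg}_P$ for the uniform average over planes,
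$$\mathbb EI=\mathbb E_0\sum_{t\le s}\operatorname{avg}_P\big[\mathbf 1\{i_t\in P,\ P\text{ active at }t\}\,\Lambda_P(t-1)\big].\tag{16}$$
If $h=1$, each summand is at most $1/L$ by (13), and (15) follows.

Suppose now that $h\ge2$. Then $\lambda^h\le b^{1/100}$ by (14) and the definition of $h$. For each grid point $i$, let
$$\Phi_i(t)=\operatorname{avg}_P[\mathbf 1\{i\in P\}\Lambda_P(t)],$$
frozen just before $i$ is queried. Each query is determined by the past, so $\Phi_i$ is a $\mathbb Q_0$-martingale, with $\Phi_i(0)\le1/L$. Its increments are $c_t(\xi_t-1)$, where $c_t=0$ after freezing and otherwise
$$c_t=\operatorname{avg}_P[\mathbf 1\{i,i_t\in P,\ P\text{ active at }t\}\Lambda_P(t-1)].$$
Each plane receives at most $m$ queries while active. So (13) gives
$$c_t\le\frac{\lambda^{h-1}}{LJ},\qquad \sum_tc_t\le\frac{m\lambda^{h-1}}L.$$

Take $\alpha=Lb^{1/50}$. By (11) and $m\theta\le h+1$, for large $b$,
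$$\alpha c_t(\xi_t-1)\le1,\qquad \alpha^2\theta\lambda\sum_tc_t^2\le(h+1)\,b^{1/25+1/50-1/10}\le1.$$
Since $e^z\le1+z+z^2$ for $z\le1$, the process
$$\exp\Big(\alpha(\Phi_i(t)-\Phi_i(0))-\alpha^2\theta\lambda\sum_{t'\le t}c_{t'}^2\Big)$$
is a supermartingale. The maximal inequality yields
$$\mathbb Q_0\big(\max_t\Phi_i(t)\ge2/L\big)\le\exp(1-b^{1/50}).$$

The grid has at most $b$ points, and $\Phi_i\le b/L$ always. For large $b$, therefore,
$$\mathbb E_0\max_{i,t}\Phi_i(t)\le\frac{2+b^2\exp(1-b^{1/50})}{L}\le\frac3L.$$
The $t$-th summand of (16) is at most $\Phi_{i_t}(t-1)$, which proves (15).

By (11), $m\le s/2$. So if the grid is solved, either $I\ge m$, or the queries counted by $I$ include $h$ labels equal to 1. The expected number of such labels is $\theta\,\mathbb EI$. By Markov's inequality, the probability of solving the grid is at most
$$\frac{2\theta\,\mathbb EI}{h}\le\frac{6\theta s}{Lh}\le\frac{192\rho s^2}{bh}\le192\kappa^2.\qquad∎$$

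**The shortage under $\mathbb Q$.** Let $K$ be the number of queries with label 1, and let $\bar K$ be the sum of the label means of the queried architectures. Consider the contributions to $\bar K-\mu T$. The base contributes zero, and $F$ contributes at most zero. Each grid contributes at most $(\theta-\mu)s$.

An unsolved grid either receives fewer than $s/2$ queries on its plane in total, or receives more than $s/2$ queries off it. By (14), $\theta-\mu\ge\rho$ and $\mu-\nu\ge\rho/6$. In both cases the grid contributes at most $(\theta-\mu)s-\rho s/12$.

Let $\phi$ be the fraction of solved grids, and put $x=\Delta/12$. We have shown that
$$\bar K\le\rho T+\kappa\Delta-x(1-\phi).$$
Lemma 2 gives $\mathbb E\phi^2\le\mathbb E\phi\le192\kappa^2$. Given the planes, $K-\bar K$ is a martingale sum with second moment at most $2\rho T$. By (12), the variable $Y=(K-\rho T+x)^+$ satisfies
$$\|Y\|_{L^2(\mathbb Q)}\le\kappa\Delta+14\kappa x+\sqrt2\,\kappa^2\Delta\le4\kappa\Delta.\tag{17}$$

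**Passing to a ranking.** A ranking needs exactly $T$ labels equal to 1. Let $\Sigma=\sum_iy_i$. Given the planes, $\Sigma$ has mean $T$ and variance at most $T$. Chebyshev's inequality puts mass at least $3/4$ on at most $4\sqrt T+1$ integers. Since $T$ is a mode, $\mathbb Q(\Sigma=T)\gtrsim T^{-1/2}$.

Let $\mathcal G$ be the $\sigma$-field generated by the planes, the seed, the labels on $S^\dagger$ and the queried labels. Given $\mathcal G$, at least $N-2T\ge N/2$ labels remain, and they are independent with mean $\nu$. By (14), their sum has variance at least $3T/32$. So $\mathbb Q(\Sigma=T\mid\mathcal G)\lesssim T^{-1/2}$.

Consequently there is a universal $C_0$, independent of $\kappa$, such that
$$\mathbb E_{\mathbb Q}[Z\mid\Sigma=T]\le C_0\,\mathbb E_{\mathbb Q}Z\quad\text{for every }\mathcal G\text{-measurable }Z\ge0.\tag{18}$$

By Chebyshev's inequality and (12),
$$\mathbb Q\big(y(S^\dagger)<\rho T\big)\le\frac{2\rho T}{(\kappa\Delta)^2}\le2\kappa^2.$$
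For small $\kappa$, (18) shows that this event has probability at most $1/2$ given $\Sigma=T$. Define
$$\mathbb P=\mathbb Q\big(\,\cdot\mid\Sigma=T,\ y(S^\dagger)\ge\rho T\big).$$

Under $\mathbb P$, the interaction has exactly the law of a search on $f=-R_f$, where $G_T=\{i:y_i=1\}$ and the orders inside and outside $G_T$ are uniform. This is a mixture of instances, all with $\rho^*\ge\rho$. By (17) and (18), for small $\kappa$,
$$\|Y\|_{L^2(\mathbb P)}\le4\sqrt{2C_0}\,\kappa\Delta\le x/1000.$$
Lemma 1 and (12) now give
$$\mathbb E[R_f(\widehat{\mathcal A})]\ge\frac{T+1}{\rho T+1}+\frac{\Delta}{288\rho^2T}\ge\frac{T+1}{\rho T+1}+c\,\frac{\varepsilon_0(\rho)}{\rho^2}.$$
Some instance in the mixture satisfies the same inequality. ∎

### A.5 Proof of Corollary 1

The lower bound is Theorem 2. For the upper bound, note that $\delta(\rho)$ is non-increasing in $\rho$ and non-decreasing in $n$. Under the additional hypothesis, each of its three terms at $n=N$ is at most $\varepsilon_0(\rho)/\rho\le C^{-1/2}$.

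Thus $\delta(\rho^*)\le3\varepsilon_0(\rho)/\rho$ whenever $\rho^*\ge\rho$, and (10) gives
$$\mathbb E[R_f(\widehat{\mathcal A})]\le\frac1\rho+O\Big(\frac{\varepsilon_0(\rho)}{\rho^2}\Big).$$
Finally, since $\varepsilon_0(\rho)\ge NH/T^2\ge1/T$,
$$\frac1\rho-\frac{T+1}{\rho T+1}\le\frac1{\rho^2T}\le\frac{\varepsilon_0(\rho)}{\rho^2}.\qquad∎$$
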